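\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}

\begin{document}

\title[Global minima, one label at a time]{The global minima of overparameterized neural networks, one label at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cooper proved that for a smooth neural network with $n$ parameters and $d<n$ data points, the locus $M$ of zero loss is, after an arbitrarily small change to the data, a submanifold of $\R^n$ of dimension $n-d$, and that $M$ is nonempty for wide feedforward networks with rectified activation. That proof rests on Sard's theorem for maps $\R^n\to\R^d$. We give a short proof from calculus by choosing the labels one after another. Only real-valued functions occur, so the most involved step in the proof of Sard's theorem, with its appeal to Fubini's theorem, is not needed.
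\end{abstract}
\maketitle

\section{Introduction}

A neural network with more parameters than data points can usually fit its data in many ways. Cooper \cite{cooper} made this precise. If there are $n$ parameters and $d<n$ data points, then the zero set $M$ of the loss function is generically a smooth submanifold of $\R^n$ of dimension $n-d$. For a wide enough feedforward network it is also nonempty, and so it is the locus of global minima.

Cooper's argument collects the $d$ outputs into one map $\R^n\to\R^d$ and quotes Sard's theorem \cite{sard}, by which the critical values of this map have measure zero. The later treatments we know of either quote Cooper's result \cite{cp} or use Sard's theorem in the same way \cite{musat}. Nearly all of the work is inside that citation. Yet we need only one good vector of labels near the given one, and such a vector can be built coordinate by coordinate. Each coordinate requires a fact about a single real-valued function, which takes three short paragraphs to prove.

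In Section \ref{general} we carry this out for an arbitrary architecture, proving \cite[Theorem 2.1]{cooper}, and read off the Hessian of the loss along $M$. In Section \ref{points} we show that a wide feedforward network fits any labels, again treating them one at a time. In Section \ref{feedforward} the two results together give \cite[Theorem 4.1]{cooper}, without its monotonicity assumption on the activation function. In Section \ref{discussion} we compare the proofs.

\subsection{Assumptions}
Throughout, $n>d$, smooth means $C^\infty$, and a manifold is a smooth embedded submanifold of a Euclidean space, possibly empty. A \emph{critical value} of a smooth function $g:N\to\R$ is a value taken at a point where $dg=0$. Every other real number is a \emph{regular value}. Besides Taylor's formula, we use two standard facts.
\begin{enumerate}
\item[(A)] (Implicit function theorem.) If $g$ is a smooth real function on a manifold of dimension $k\ge1$ and $c\in\R$, then $\{g=c,\ dg\ne0\}$ is a manifold of dimension $k-1$, with tangent spaces $\ker dg$.
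\item[(B)] Call a subset of $\R$ \emph{null} if it can be covered by countably many intervals of arbitrarily small total length. A countable union of null sets is null, and the complement of a null set is dense.
\end{enumerate}

\subsection{Acknowledgements of earlier work}
The picture of $M$ as an intersection of hypersurfaces appears as a heuristic in \cite{cooper}. Lemma \ref{scalar} is the smooth case of a theorem of A.~P.~Morse \cite{morse}, and its proof is adapted from the two easier steps of the Pontryagin--Milnor proof of Sard's theorem \cite[\S3]{milnor}. Density of regular values goes back to Brown \cite{brown}. Knill \cite{knill} cuts by successive level sets to obtain a Sard theorem for graphs, and in the smooth setting this device may well be folklore. The staggered thresholds in Lemma \ref{fit} come from Zhang, Bengio, Hardt, Recht and Vinyals \cite{zhang}, and passing the data through one node per layer comes from \cite{cooper}.

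\section{Geometry of the zero loss locus - general case}\label{general}

\subsection{The dimension of $M$}
Consider a network of any architecture, computing a function $f_\theta:\R^p\to\R$ from its weights and biases $\theta\in\R^n$. Fix inputs $x_1,\dots,x_d\in\R^p$ and put
$$g_i(\theta)=f_\theta(x_i).$$
Our only hypothesis is that each $g_i:\R^n\to\R$ is smooth. For labels $y=(y_1,\dots,y_d)$, the loss function and its zero set are
$$L_y=\sum_{i=1}^d (g_i-y_i)^2,\qquad M(y)=L_y^{-1}(0)=\{g_1=y_1,\ \dots,\ g_d=y_d\}.$$

\begin{theorem}\label{main}
For every $y\in\R^d$ and $\epsilon>0$ there are labels $\tilde y$, with $|\tilde y_i-y_i|<\epsilon$ for all $i$, such that $M(\tilde y)$ is a smooth submanifold of $\R^n$ of dimension $n-d$, possibly empty.
\end{theorem}

\begin{remark}
The losses $\sum_i|g_i-y_i|^a$ with $a\ge1$ all vanish on the same set, so the theorem covers each of them.
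\end{remark}

{\bf Idea:} Hypersurfaces $\{g_j=\tilde y_j\}$ chosen independently may meet badly. We therefore postpone the choice of $\tilde y_j$ until the earlier labels are fixed, and make it a regular value of $g_j$ \emph{on the manifold they have already cut out}. The following lemma provides such a value.

\begin{lemma}\label{scalar}
The critical values of a smooth function $g:N\to\R$ on a manifold form a null set.
\end{lemma}

\begin{proof}
We use induction on $k=\dim N$. If $k=0$, then $N$ is countable. If $k\ge1$, cover $N$ by countably many charts to reduce to $N=\R^k$. Call a point \emph{flat} if all partial derivatives of $g$ of orders $1,\dots,k$ vanish there.

Let $z$ be a critical point that is not flat. Among the partial derivatives of positive order that are nonzero at $z$, take one of least order. This order is at least $2$, so the derivative is $\partial_i\varphi$, where $\varphi$ is a partial derivative of $g$ with $\varphi(z)=0$. Thus $z$ lies on $S_\varphi=\{\varphi=0,\ d\varphi\ne0\}$, a manifold of dimension $k-1$ by (A), and $z$ is a critical point of $g|_{S_\varphi}$. There are countably many $\varphi$, so by induction the values of $g$ at all such $z$ form a null set.

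For the flat points, divide a closed unit cube $Q$ into $r^k$ cubes of side $1/r$. By Taylor's formula, $g$ maps any of these that contains a flat point into an interval of length $C/r^{k+1}$, where $C$ depends only on $g$ and $Q$. These intervals have total length at most $C/r$, which tends to $0$. Countably many unit cubes cover $\R^k$, so the values at flat points also form a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $N_0=\R^n$. For $j=1,\dots,d$ in turn, suppose that $N_{j-1}$ is a manifold of dimension $n-j+1$. By Lemma \ref{scalar} and (B), the restriction $g_j|_{N_{j-1}}$ has a regular value $\tilde y_j$ with $|\tilde y_j-y_j|<\epsilon$. By (A),
$$N_j=\{\theta\in N_{j-1}: g_j(\theta)=\tilde y_j\}$$
is a manifold of dimension $n-j$. The last of these is $N_d=M(\tilde y)$.
\end{proof}

\subsection{The loss function near $M$}
The construction also determines the loss to second order along $M$.

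\begin{proposition}\label{hessian}
Let $\tilde y$ be chosen as above and let $\theta\in M(\tilde y)$. Then $dg_1,\dots,dg_d$ are linearly independent at $\theta$, and the Hessian of $L_{\tilde y}$ there has $d$ positive eigenvalues and $n-d$ zero eigenvalues.
\end{proposition}

\begin{proof}
On the tangent space $T_\theta N_{j-1}$, the differentials $dg_1,\dots,dg_{j-1}$ vanish and $dg_j$ does not. So the differentials are independent, and the $d\times n$ matrix $J$ having them as rows has rank $d$. Since each $g_i-\tilde y_i$ vanishes at $\theta$, the Hessian is $2J^{\top}J$, which is positive semidefinite of rank $d$.
\end{proof}

\section{Feedforward networks fit all labels}\label{points}

Whether $M$ has any points depends on the architecture. A feedforward network with $T\ge1$ hidden layers, of widths $h_1,\dots,h_T\ge1$, computes
$$f_\theta=A_{T+1}\circ\sigma\circ A_T\circ\cdots\circ\sigma\circ A_1 .$$
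Here $A_k:\R^{h_{k-1}}\to\R^{h_k}$ is affine, $h_0=p$, $h_{T+1}=1$, and the activation function $\sigma:\R\to\R$ acts on each coordinate. The parameter vector $\theta$ lists the coefficients of all the $A_k$. If $\sigma$ is smooth, so are the $g_i$.

\subsection{One-sided activation functions}

\begin{definition}
A smooth function $\sigma:\R\to\R$ is \emph{one-sided} if it vanishes on $(-\infty,0]$ but not on all of $\R$.
\end{definition}

The rectified smooth functions of \cite{cooper}, which vanish on $(-\infty,0]$ and increase on $(0,\infty)$, are one-sided.

\begin{lemma}\label{fit}
Suppose that $\sigma$ is one-sided, $h_T\ge d$, and $x_1,\dots,x_d$ are distinct. Then $M(y)$ is nonempty for every $y\in\R^d$.
\end{lemma}

\begin{proof}
Since $\sigma'$ is somewhere nonzero, $\sigma$ is injective on an open interval $I$. Given $d$ distinct vectors, some linear function takes distinct values on them, because finitely many hyperplanes cannot cover the dual space. After scaling and translating, these values lie in $I$. Use such an affine function at the first node of each of the layers $1,\dots,T-1$ in turn, and set the other parameters of those layers to $0$. Then the vectors $z_1,\dots,z_d$ that the inputs deliver to the last hidden layer are distinct.

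Take a linear function $\tau$ for which the numbers $t_i=\tau(z_i)$ are distinct. Renumber the data so that $t_1<\dots<t_d$, and put $t_0=t_1-1$. Fix $s>0$ with $\sigma(s)\neq0$. For $j\le d$, let node $j$ of the last hidden layer compute
$$z\longmapsto\sigma\left(s\,\frac{\tau(z)-t_{j-1}}{t_j-t_{j-1}}\right).$$
This is zero at $z_1,\dots,z_{j-1}$ and nonzero at $z_j$. Start with all remaining parameters equal to $0$. For $j=1,\dots,d$ in turn, adjust the output weight of node $j$ so that $f_\theta(x_j)=y_j$. No adjustment disturbs the labels already fitted.
\end{proof}

\section{Geometry of the zero loss locus - feedforward case}\label{feedforward}

Consider a feedforward network of any depth, with a one-sided activation function and a last hidden layer of width at least $d$, trained on $d$ distinct inputs. Its output layer alone has more than $d$ parameters, so $n>d$.

\begin{theorem}\label{mainff}
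For every $y\in\R^d$ and $\epsilon>0$ there are labels $\tilde y$, with $|\tilde y_i-y_i|<\epsilon$ for all $i$, such that $L_{\tilde y}$ has minimum value $0$ and its global minima form a nonempty smooth submanifold of $\R^n$ of dimension $n-d$.
\end{theorem}

\begin{proof}
Take $\tilde y$ from Theorem \ref{main}. The manifold $M(\tilde y)$ is nonempty by Lemma \ref{fit}. Since $L_{\tilde y}\ge0$, it is the set of global minima.
\end{proof}

\begin{remark}
For labels in $\R^\ell$, with $n>\ell d$, apply the proof of Theorem \ref{main} to the $\ell d$ coordinates of the outputs. This gives dimension $n-\ell d$. In Lemma \ref{fit} each output coordinate has its own output weights, so the same $d$ hidden nodes serve for all of them.
\end{remark}

\section{Discussion}\label{discussion}

Once Sard's theorem is granted, the deduction of Theorem \ref{main} in \cite{cooper} takes only a few lines. The saving here is in the complete argument. The standard proof of Sard's theorem \cite[\S3]{milnor} has three steps. The most involved concerns critical points at which the derivative is nonzero but not surjective. It changes coordinates near each such point, identifies the critical points of the resulting family of maps between hyperplanes, applies induction to every member of the family, and reassembles the results by Fubini's theorem, which requires a measurability check. A real-valued function has no critical points of this kind. We pass from one function to $d$ by keeping a single level set at each stage, so there is nothing to reassemble, and the only measure theory used is fact (B) about the line.

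Some form of Lemma \ref{scalar} cannot be avoided at this level of generality, because Theorem \ref{main} implies that every smooth $g:\R^k\to\R$ has a dense set of regular values. To see this, take $d=1$ and the model $f_{(u,s,t)}(x)=g(u)+st$, with $n=k+2$. It ignores $x$, so moving the input would not help. Suppose that $g(u_0)=c$ and $dg(u_0)=0$. For any $v\in\R^k$, write $g(u_0+rv)=c-r^2q(r)$ with $q$ smooth. Then $M(c)$ contains the curves
$$r\mapsto(u_0,r,0),\qquad r\mapsto(u_0,0,r),\qquad r\mapsto(u_0+rv,\ r,\ rq(r)).$$
All pass through $(u_0,0,0)$, and as $v$ varies their velocities there span $\R^{k+2}$. So $M(c)$ is not a hypersurface, and every label supplied by Theorem \ref{main} is a regular value of $g$.

We have used ``generically'' as it is defined in \cite{cooper}, to mean after an arbitrarily small change to the data. The version for almost all labels, as in \cite{musat}, costs one application of Fubini's theorem at the end. Let $E$ be the set of $y$ for which the $dg_i$ are dependent somewhere on $M(y)$. It is a continuous image of a closed subset of $\R^n$, hence a countable union of compact sets. By Lemma \ref{scalar} and Proposition \ref{hessian}, $y\notin E$ whenever each $y_j$ avoids a null set determined by $y_1,\dots,y_{j-1}$. Hence $E$ has measure zero, and for $y\notin E$ repeated use of (A) shows that $M(y)$ is a manifold of dimension $n-d$.

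\end{document}
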